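\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\If}{\leftarrow}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eop}{\hfill\rule{1.5mm}{1.5mm}}
\begin{document}

\title{Tight Bounds on the Size of Minimal Model Semantics for Normal Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Size of Minimal Model Semantics}
\institute{}
\maketitle

\begin{abstract}
A minimal model semantics reads program clauses as formulas of some logic and selects the models that are minimal in an order independent of the program. Every non-minimal model is required to lie above a minimal one. The logic and the order are otherwise arbitrary. It is shown that $n^{(1-o(1))n}$ interpretations are needed to obtain in this way the intended model of every acyclic program over $n$ atoms, while $(n+2)^n$ suffice. Acyclic programs with clauses of the form $a \If \neg b$ already need $2^{\Omega(n\log n)}$ interpretations. Hence, no finite-valued logic admits such a semantics for negation as failure, and the infinite-valued approach of Rondogiannis and Wadge is asymptotically optimal. To obtain the stable model of every program that has exactly one, $2^{2^{\Theta(n)}}$ interpretations are necessary and sufficient. None of these bounds rests on a complexity-theoretic assumption.
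\end{abstract}

\section{Introduction}

This paper determines how large the model theory of a logic must be if its minimal models are to express negation as failure. For positive programs, classical logic is enough \cite{vEK76}. For normal programs, Bry \cite{Bry02} proposed the almost classical logic N$^4$, in which an atom can be valued in three ways. Minimal N$^4$ Herbrand models always exist, and the stable models are those among them that pass a further test, called completeness. Equilibrium logic \cite{Pea97} also combines minimality with a further test. Rondogiannis and Wadge \cite{RW05} need no such test, but they use infinitely many truth values. They argue that a purely declarative account of negation should do so.

Could a better logic or a better order, with few truth values, dispense with the test? The question is studied here in a general setting. Interpretations are arbitrary objects, and a model of a program is an interpretation that satisfies each of its clauses. The order may be any strict partial order, as long as it does not depend on the program and every non-minimal model lies above a minimal one. No truth tables, symmetry between atoms, or computability are assumed. The \emph{size} of such a semantics is the number of interpretations that clauses over $n$ given atoms can tell apart.

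The answer is negative, and the obstacle is not recursion through negation. It is already present in acyclic programs, on which the perfect, well-founded, and stable semantics agree. The main result is that the least size of a semantics correct for these programs is $2^{(1+o(1))n\log n}$. A logic with a fixed number of truth values only reaches $2^{O(n)}$. A second result concerns programs with exactly one stable model. For them, an interpretation must hold, up to a constant factor, as many bits as there are clauses, whenever the length of bodies is bounded by a constant. Figure~\ref{fig:summary} collects the bounds.

\begin{figure}
\begin{center}
\begin{tabular}{|l|c|}
\hline
programs over $n$ atoms & $\log_2$ of the least size\\
\hline\hline
positive & $n$\\
\hline
acyclic, all clauses of the form $a\If\neg b$ & $\Theta(n\log n)$\\
\hline
acyclic, or stratified & $(1+o(1))\,n\log n$\\
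\hline
one stable model, at most $b$ body literals ($b\ge1$ fixed) & $\Theta(n^{b+1})$\\
\hline
one stable model & $2^{\Theta(n)}$\\
\hline
\end{tabular}
\end{center}
\vspace{-1em}
\caption{Least size of a correct minimal model semantics}\label{fig:summary}
\end{figure}

Section 2 fixes the notations. Section 3 defines minimal model semantics and their size. Section 4 treats acyclic and stratified programs, and Section 5 programs with one stable model. Section 6 is devoted to open questions and earlier work. All proofs are collected in the Appendix.

\section{Syntax, Terminology, and Notations}

Throughout, $A$ is a set of $n$ ground atoms, $[m]=\{1,\dots,m\}$, and logarithms have base 2. A \emph{clause} $a\If L_1,\dots,L_j$ $(j\ge0)$ has a head $a\in A$ and a body, which is a set of atoms and negated atoms of $A$. A \emph{program} is a set of clauses. It is a \emph{$b$-program} if no body has more than $b$ literals, and \emph{unary} if every body consists of one negated atom. It is \emph{acyclic} if $A$ can be linearly ordered so that each head comes after all atoms of its body.

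For $X,Y\subseteq A$, the pair $(Y,X)$ \emph{satisfies} a clause if the head is in $Y$, or some positive body atom is not in $Y$, or some negated body atom is in $X$. The least $Y$ such that $(Y,X)$ satisfies all clauses of $P$ is written $\Gamma_P(X)$. The operator $\Gamma_P$ is antitone, and its fixpoints are the \emph{stable models} of $P$ \cite{GL88}. In the \emph{well-founded model} of $P$, the atoms in the least fixpoint of $\Gamma_P^2$ are true, those outside its greatest fixpoint are false, and the others are undefined \cite{VG93}. Subsets of $A$ are identified with two-valued assignments.

A set $K$ is a \emph{supported model} of $P$ if it consists exactly of the heads of the clauses whose bodies are true in $K$. The following standard facts are used.
\begin{enumerate}
\item A stratified program, in particular an acyclic one, has exactly one stable model, which is also its well-founded model \cite{VRS91}.
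\item The stable model of an acyclic program is its only supported model \cite{AB91}.
\item If no body contains a positive literal, then stable and supported models coincide. This is immediate from the definitions.
\end{enumerate}

An \emph{{\rm N}$^4$ Herbrand interpretation} is a pair $(H,T)$ with $H\subseteq T\subseteq A$. Here $H$ holds the true atoms, and $T$ the atoms whose double negation is true. Clauses are satisfied as defined above, and pairs are ordered by componentwise inclusion. The pair is \emph{complete} if $H=T$. A set $T$ is a stable model of $P$ iff $(T,T)$ is a minimal N$^4$ Herbrand model of $P$ \cite{Bry02}.

\section{Minimal Model Semantics}

The following notion is that of a preference logic \cite{Sho87,KLM90}, restricted to program clauses.

\begin{definition}[Minimal Model Semantics]
A \emph{minimal model semantics} over $A$, for short a \emph{semantics}, consists of
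\begin{enumerate}
\item a set of objects called \emph{interpretations},
\item a relation $\models$ between interpretations and clauses,
\item a strict partial order $<$ on the interpretations,
\item for each interpretation, a \emph{reading}, which assigns true, false, or undefined to each atom.
\end{enumerate}
The \emph{theory} of an interpretation $\I$ is $\Th(\I)=\{C\mid \I\models C\}$. The interpretation is a \emph{model} of $P$ if $P\subseteq\Th(\I)$. It is a \emph{minimal model} of $P$ if, in addition, no model of $P$ is smaller.
\end{definition}

\begin{definition}[Correctness]\label{def:correct}
Let $P$ have exactly one stable model. A semantics is \emph{correct} for $P$ if
\begin{enumerate}
\item $P$ has a model,
\item below every non-minimal model of $P$ there is a minimal model of $P$,
\item the reading of every minimal model of $P$ is the stable model of $P$.
\end{enumerate}
It is correct for a class of such programs if it is correct for each of them.
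\end{definition}

Condition 2 is the smoothness condition of \cite{KLM90}, the usual guarantee of Cautious Monotonicity. It holds whenever $<$ is well-founded, in particular when there are finitely many interpretations. It prevents unwanted models from being discarded by means of infinite descending chains. Note that nothing is required for programs outside the class considered.

\begin{definition}[Size]
The \emph{size} of a semantics is the number of distinct theories $\Th(\I)$. A semantics is \emph{$v$-valued} if each interpretation gives every atom of $A$ one of $v$ values, and these values determine its theory.
\end{definition}

A $v$-valued semantics has size at most $v^n$. The interpretations may well be those of a larger, first-order language, since only clauses over $A$ are counted. The lower bounds below therefore apply to first-order logics as well. They all start from the following observation.

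\begin{proposition}\label{prop:witness}
Let a semantics be correct for a nonempty set $\cal F$ of programs over $A$. Then some theory $S$ of the semantics contains a program $P\in\cal F$, but no program of $\cal F$ whose stable model differs from that of $P$.
\end{proposition}

\begin{example}
Classical Herbrand interpretations, ordered by inclusion, form a semantics of size $2^n$ that is correct for positive programs \cite{vEK76}. This size is optimal. Given $K\subseteq A$, apply Proposition~\ref{prop:witness} to the sets of facts that include $K$. The facts of the resulting theory are exactly those of $K$.
\end{example}

\begin{example}\label{ex:n4}
The N$^4$ Herbrand interpretations form a 3-valued semantics. The pair $(\emptyset,\{p\})$ is a minimal model of both $\{q\If\neg p\}$ and $\{r\If\neg p\}$. These programs have different stable models. Hence, no choice of readings makes this semantics correct for both of them. In \cite{Bry02}, the pair is told apart from the stable models by being incomplete.
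\end{example}

\section{Minimal Models of Acyclic and Stratified Programs}

Example~\ref{ex:n4} can be repaired by recording the stage at which each atom is decided. This is the idea of Rondogiannis and Wadge \cite{RW05}. The next proposition is a finite version of their result, included for comparison.

\begin{proposition}\label{prop:upper}
There is an $(n+2)$-valued semantics in which every program has a least model, whose reading is the well-founded model. It is correct for the stratified programs and has size at most $(n+2)^n$.
\end{proposition}

No repair with boundedly many values exists, even for the simplest clauses with negation.

\begin{theorem}\label{thm:unary}
Every semantics that is correct for the acyclic unary programs over $n$ atoms has size at least $n^{(1/3-o(1))n}$.
\end{theorem}

With longer bodies, the lower bound meets Proposition~\ref{prop:upper}.

\begin{theorem}\label{thm:sharp}~
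\begin{enumerate}
\item For all sufficiently large $n$, every semantics that is correct for the acyclic $(\lceil\log n\rceil+1)$-programs over $n$ atoms has size at least
\[\Bigl(\frac{n}{200\log^2 n}\Bigr)^{n}.\]
\item For fixed $b\ge3$, every semantics that is correct for the acyclic $b$-programs over $n$ atoms has size at least $n^{(1-1/(b-1)-o(1))n}$.
\end{enumerate}
\end{theorem}

Thus, for acyclic and for stratified programs alike, the logarithm of the least size is $n\log n-O(n\log\log n)$. Only $n$ of these bits are needed for the stable model itself. The total is essentially what it takes to write down a linear order of the atoms.

Both theorems are proved along the same lines. Most atoms are distributed over levels in a hidden way. Each distribution gives rise to a family of acyclic programs, to which Proposition~\ref{prop:witness} is applied. The resulting theory must exclude certain clauses that refer to atoms of the head's own level, since these would complete another program of the family. It must include similar clauses that refer to lower levels, since these are in the program, although their bodies are false. Comparing the two kinds of clauses reveals the levels.

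\begin{corollary}\label{cor:logics}
Let a semantics be correct for the acyclic programs over $n$ atoms, with $n$ sufficiently large.
\begin{enumerate}
\item If it is $v$-valued, then $v\ge n/(200\log^2n)$. Correctness for the acyclic unary programs alone implies $v\ge n^{1/3-o(1)}$.
\item If it translates each clause into a classical propositional formula over one fixed set of $\ell$ variables, then $\ell\ge n\log n-O(n\log\log n)$.
\end{enumerate}
\end{corollary}

By part 1, no finite-valued logic yields a correct semantics for all acyclic programs. This remains so if the order and the readings are chosen anew for each $n$. Part 2 applies to parallel and prioritized circumscription with a fixed policy.

Theorem~\ref{thm:unary} also applies to argumentation frameworks \cite{Dun95}. Write an attack of $b$ on $a$ as $a\If\neg b$, and let an atom mean that its argument is rejected. For an acyclic framework, the false atoms of the stable model form the grounded extension. Hence, the grounded extensions of all finite acyclic frameworks cannot be obtained from finitely many labels, one constraint per attack, and a preference order on labellings that is independent of the attacks.

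Once $2^{(1+o(1))n\log n}$ interpretations are admitted, the treatment of stable models in N$^4$ can be kept as well.

\begin{proposition}\label{prop:product}
There is a semantics of size at most $(3n+6)^n$ such that, for every program $P$:
\begin{enumerate}
\item $P$ has a minimal model,
\item every stable model of $P$ is the reading of a minimal model of $P$,
\item every minimal model of $P$ reads as a stable model or as the well-founded model of $P$.
\end{enumerate}
This semantics is correct for the stratified programs.
\end{proposition}

\section{Minimal Models of Programs with One Stable Model}

The semantics of Proposition~\ref{prop:product} may return a partial well-founded model although a stable model exists. Paracoherent semantics, such as the semi-stable \cite{SI95} and the semi-equilibrium semantics \cite{AEF16}, are designed to avoid this. They return just the stable models whenever there are some. The next theorem shows what this requirement costs, even if it is imposed only when the stable model is unique.

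\begin{theorem}\label{thm:stable}
For fixed $b\ge1$, the least size of a semantics that is correct for all $b$-programs over $n$ atoms with exactly one stable model is $2^{\Theta(n^{b+1})}$. Without a bound on the bodies, it is $2^{2^{\Theta(n)}}$.
\end{theorem}

The upper bounds come from the trivial semantics whose interpretations are the programs themselves. For fixed $b$, no logic saves more than a constant factor on the number of bits of this semantics. In particular, the two successive selections used to define semi-stable and semi-equilibrium models cannot be merged into one minimal model semantics whose interpretations have polynomially many bits in $n$.

\section{Perspectives and Related Work}

Two quantitative questions remain. For acyclic unary programs, the least size lies between $n^{(1/3-o(1))n}$ and $(n+2)^n$, and the constant in the exponent is not determined here. For all acyclic programs, the least number of values lies between $n/(200\log^2n)$ and $n+2$. It would also be worthwhile to determine the size required by other semantics in the classification of Dix \cite{Dix95}.

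The closest earlier works are \cite{Bry02} and \cite{RW05}. The first suggests the question, and its characterization of stable models is used in Proposition~\ref{prop:product}. The second provides the idea of the upper bound, which is expressed here through the alternating fixpoint of \cite{VG93}. The lower bounds turn the thesis of \cite{RW05}, that infinitely many values are called for, into a theorem about all semantics in the sense of Section 3. They appear to be new.

Several known approaches use few truth values and lie outside Section 3. N$^4$ and equilibrium logic \cite{Pea97} add a test to minimality. Perfect models \cite{Prz88} are minimal in an order derived from the program. The completion of a program is not formed clause by clause. Corollary~\ref{cor:logics} shows that some departure from the setting of Section 3 is unavoidable for them.

Other limitations of minimal models are known. Imielinski \cite{Imi85} showed that normal defaults with prerequisites have no translation into circumscription that is modular with respect to facts. The results of \cite{CDLS00,LR06} bound the length of translated formulas under complexity-theoretic assumptions. In contrast, the target logic is arbitrary here, formulas may have any length, and interpretations are counted. Finally, a finite semantics with a linear order is a decision list \cite{Riv87} whose tests ask that certain clauses be absent. Proposition~\ref{prop:witness} adapts the familiar argument of looking at the first test that succeeds.

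\section*{Appendix: Proofs}

\noindent\textit{Proof of Proposition \ref{prop:witness}:}

\medskip\noindent
Assume that there is no such theory. Choose $P_1\in\cal F$ and a minimal model $\I_1$ of $P_1$. Given $P_i\in\cal F$ and a minimal model $\I_i$ of $P_i$, the assumption provides $P_{i+1}\in\cal F$ such that $P_{i+1}\subseteq\Th(\I_i)$ and the stable models of $P_i$ and $P_{i+1}$ differ. By Def.~\ref{def:correct}~(3), $\I_i$ is not a minimal model of $P_{i+1}$. By Def.~\ref{def:correct}~(2), $P_{i+1}$ has a minimal model $\I_{i+1}<\I_i$. Since $\cal F$ is finite, $P_i=P_j$ for some $i<j$. Then $\I_j$ is a model of $P_i$ with $\I_j<\I_i$, a contradiction. \eop

\bigskip\noindent\textit{Proof of Proposition \ref{prop:upper}:}

\medskip\noindent
An interpretation is a sequence $X=(X_0,\dots,X_{n+1})$ of subsets of $A$ with
\[\emptyset=X_0\subseteq X_2\subseteq X_4\subseteq\dots\subseteq X_5\subseteq X_3\subseteq X_1 .\]
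The value of an atom is the number of sets of the sequence that contain it. There are $n+2$ values, and they determine $X$. Let $X$ satisfy a clause if all pairs $(X_{i+1},X_i)$ do. Let $X<Y$ if $X\ne Y$ and $X_i\subset Y_i$ at the first index where they differ. The reading of $X$ makes the atoms of $X_n\cap X_{n+1}$ true, those outside $X_n\cup X_{n+1}$ false, and the others undefined.

Given $P$, put $X^P_0=\emptyset$ and $X^P_{i+1}=\Gamma_P(X^P_i)$ for all $i\ge0$. Since $\Gamma_P$ is antitone, these sets are nested as displayed. Thus, $X^P=(X^P_0,\dots,X^P_{n+1})$ is a model of $P$. If another model $Y$ first differs from it at index $i+1$, then $Y_{i+1}\supseteq\Gamma_P(Y_i)=X^P_{i+1}$. Hence, $X^P$ is the least model.

The $n+1$ symmetric differences of $X^P_i$ and $X^P_{i+2}$, for $0\le i\le n$, are pairwise disjoint. So one of them is empty, and the sequence has period 2 from index $n$ on. Therefore, $X^P_n$ and $X^P_{n+1}$ are, in some order, the least fixpoint of $\Gamma_P^2$ and its image under $\Gamma_P$, which is the greatest fixpoint. The reading of $X^P$ is thus the well-founded model. \eop

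\bigskip\noindent\textit{Proof of Theorem \ref{thm:unary}:}

\medskip\noindent
Let $n$ be large, and put
\[k=\lceil\log n\rceil,\qquad m=\Bigl\lfloor\Bigl(\frac{n}{k^2(k+2)}\Bigr)^{1/3}\Bigr\rfloor,\qquad s=mk,\qquad r=mk^2 .\]
Choose disjoint sets $D_1,\dots,D_s$ of $mr$ atoms each, and further atoms $y_{i,g,h}$ and $u_{i,g,h}$ for $i\in[m]$ and $g,h\in[s]$. This takes $msr+2ms^2=m^3k^2(k+2)\le n$ atoms. The remaining atoms occur in no clause.

\medskip\noindent{\bf The programs.}
A \emph{layout} partitions each $D_h$ into sets $D_{1,h},\dots,D_{m,h}$ of size $r$. The atoms of $D_{i,h}$, and the atoms $y_{i,g,h}$ and $u_{i,g,h}$, have \emph{level} $i$. A \emph{state} for a layout consists of pairwise distinct $z_1,\dots,z_m\in[s]$ and of an atom $p_{i,g}\in D_{i,z_i}$ for each $i$ and each $g\ne z_i$. The program of a layout and a state has the following clauses, for all $i\in[m]$ and $g,h\in[s]$:
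\begin{align}
y_{i,g,h}&\If\neg t &&(t\in D_{j,h},\ j<i),\label{c1}\\
u_{i,g,h}&\If\neg y_{i,g,h},\label{c2}\\
u_{i,g,h}&\If\neg u_{i,h,h} &&(g\ne h),\label{c3}\\
t&\If\neg u_{i,g,h} &&(t\in D_{i,g},\ g\ne h),\label{c4}\\
y_{i,g,z_i}&\If\neg p_{i,g} &&(g\ne z_i).\label{c5}
\end{align}
Only the clauses (\ref{c5}) depend on the state.

Call a pair $(g,h)$ \emph{special} at level $i$ if $h=z_i\ne g$. Order the atoms by level. Within level $i$, list in turn
\begin{enumerate}
\item the atoms $y_{i,g,h}$ of the non-special pairs,
\item the atoms $u_{i,h,h}$, then the other atoms $u_{i,g,h}$ of the non-special pairs,
\item the atoms of $D_{i,z_i}$,
\item the atoms $y_{i,g,h}$, then the atoms $u_{i,g,h}$, of the special pairs,
\item the atoms of the sets $D_{i,g}$ with $g\ne z_i$.
\end{enumerate}
Every head comes after its body atom, so the program is acyclic.

\medskip\noindent{\bf Their stable models.}
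In the stable model, an atom of $D_{i,g}$ is false iff $g=z_i$. This is shown by induction on $i$, using that the model is supported. Let $Z=\{z_1,\dots,z_{i-1}\}$.

For a non-special pair, (\ref{c1}) and the induction hypothesis show that $y_{i,g,h}$ is true iff $h\in Z$. In particular, $u_{i,h,h}$ is true iff $h\notin Z$. For a non-special pair with $g\ne h$, the atom $u_{i,g,h}$ is therefore true: by (\ref{c2}) if $h\notin Z$, and by (\ref{c3}) if $h\in Z$. All pairs $(z_i,h)$ are non-special, so the atoms of $D_{i,z_i}$ are false.

Now let $g\ne z_i$. By (\ref{c5}), $y_{i,g,z_i}$ is true. Since $z_i\notin Z$, $u_{i,z_i,z_i}$ is true. Hence, $u_{i,g,z_i}$ is false, and the atoms of $D_{i,g}$ are true by (\ref{c4}).

\medskip\noindent{\bf Recovering the layout.}
Fix a layout, and apply Prop.~\ref{prop:witness} to the programs of all its states. This gives a theory $S$ and a state whose program is contained in $S$. Let $i\in[m]$ and $h\notin\{z_1,\dots,z_m\}$. There is an index $g(i,h)\ne h$ such that
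\begin{equation}\label{eq:missing}
(y_{i,g(i,h),h}\If\neg t)\notin S\quad\mbox{for all } t\in D_{i,h}.
\end{equation}
Otherwise, replace $z_i$ by $h$, and choose for each $g\ne h$ a new $p_{i,g}\in D_{i,h}$ such that $y_{i,g,h}\If\neg p_{i,g}$ is in $S$. The result is a state whose program is contained in $S$ and has a different stable model. This contradicts the choice of $S$.

Let $t\in D_h$. The clause $y_{i,g(i,h),h}\If\neg t$ is in $S$ when $i$ exceeds the level of $t$, by (\ref{c1}). It is not in $S$ when $i$ is the level of $t$, by (\ref{eq:missing}). So the level of $t$ is the largest $i$ for which this clause is not in $S$.

\medskip\noindent{\bf Counting.}
Each $D_h$ has $F=(mr)!/(r!)^m\ge(m/e)^{mr}$ partitions, so there are $F^s$ layouts. As just shown, a layout is determined by the theory $S$, the set $\{z_1,\dots,z_m\}$, the indices $g(i,h)$, and the partitions of $D_{z_1},\dots,D_{z_m}$. The size of the semantics is therefore at least
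\[\frac{F^{s-m}}{2^s\,s^{ms}} .\]
Here $mr(s-m)=m^3k^2(k-1)=(1-o(1))n$ and $\log(m/e)=(1/3-o(1))\log n$. The logarithm of the denominator is $o(n)$. The bound follows. \eop

\bigskip\noindent\textit{Proof of Theorem \ref{thm:sharp}:}

\medskip\noindent
Let $k=\lceil\log n\rceil\ge2$, and let $d$ and $M$ be positive integers with
\begin{equation}\label{eq:param}
k\le M\le n/k^2\qquad\mbox{and}\qquad G:=\binom{M}{d}\ge 3nk .
\end{equation}
Put $m=\lfloor n/((k+1)M)\rfloor\ge1$. It is shown below that a semantics correct for the acyclic $(d+1)$-programs has size at least $(m/45)^n$.

This implies both parts. For part 1, take $d=k$ and $M=4k$. Then $G\ge4^k\ge n^2$, so (\ref{eq:param}) holds for large $n$, and $m=(1-o(1))\,n/(4\log^2n)$. For part 2, take $d=b-1\ge2$ and $M=\lceil d(3nk)^{1/d}\rceil$. Then $G\ge(M/d)^d\ge3nk$, so (\ref{eq:param}) holds for large $n$, and $m=n^{1-1/d-o(1)}$.

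\medskip\noindent{\bf The programs.}
Choose a linearly ordered set $D$ of $N=mMk$ \emph{data atoms}, and sets $C_1,\dots,C_m$ of $M$ atoms each, all pairwise disjoint. This takes $mM(k+1)\le n$ atoms. Put $C_{m+1}=\emptyset$. A \emph{guard of level $i$} is a subset of $C_i$ with $d$ elements. In a body, a guard stands for its $d$ atoms, taken positively.

A \emph{layout} consists of
\begin{enumerate}
\item a partition of $D$ into groups $D_{i,g}$ of size $k$, for $i\in[m]$ and $g\in[M]$,
\item for each $i\in[m]$, a nonempty set $\Lambda_i$ of guards of level $i$.
\end{enumerate}
The atoms of $D_{i,g}$ have \emph{level} $i$. The \emph{heads of level $i$} are the data atoms of level $i$ and the atoms of $C_{i+1}$.

A \emph{state} for a layout consists of $z_1,\dots,z_m\in[M]$, guards $\gamma_i\in\Lambda_i$, and a map $\nu:A\to[k]$. The atoms of the groups $D_{i,z_i}$ are \emph{off}, and the other data atoms are \emph{on}. For a head $x$ of level $i$, let $p(x)$ be the $\nu(x)$-th atom of $D_{i,z_i}$. Let $K$ consist of the on atoms and the atoms of $\gamma_1,\dots,\gamma_m$.

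The program of a layout and a state contains the atoms of $\gamma_1$ as facts. For each level $i$, head $x$ of level $i$, and guard $\delta$ of level $i$, consider the \emph{candidate clauses}
\begin{enumerate}
\item[(a)] $x\If\neg t,\delta$\quad for each data atom $t$ of level less than $i$,
\item[(b)] $x\If\neg p(x),\delta$\quad if $x$ is not off.
\end{enumerate}
If $\delta\notin\Lambda_i$, the program contains all of them. If $\delta=\gamma_i$, it contains the clauses (a) in which $t$ is on, and the clause (b) if $x\in K$. It has no other clauses.

This is a $(d+1)$-program. It is acyclic, as is seen by listing $C_1$, the off atoms of level 1, the on atoms of level 1, $C_2$, and so on. Its stable model is $K$. Indeed, $\gamma_i$ is the only guard of level $i$ that is true in $K$. The clauses (a) of the program with this guard have false bodies. The clauses (b) of the program with this guard have true bodies, and their heads are exactly the heads of level $i$ that lie in $K$. So $K$ is supported.

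\medskip\noindent{\bf Two cases.}
Fix a layout, and apply Prop.~\ref{prop:witness} to the programs of all its states. This gives a theory $S$ and a state $(z,\gamma,\nu)$ whose program is contained in $S$. Call a guard \emph{open} if $S$ contains all candidate clauses with this guard. Openness depends only on $S$, the partition, $z$, and $\nu$. Every guard of level $j$ outside $\Lambda_j$ is open. Hence, one of the following holds:
\begin{enumerate}
\item[(A)] For some $j$, $\Lambda_j$ is exactly the set of guards of level $j$ that are not open.
\item[(B)] Every $\Lambda_j$ contains an open guard $\gamma'_j$.
\end{enumerate}

\medskip\noindent{\bf Recovering the levels in case (B).}
For $i\in[m]$ and an atom $x$, let $E_i(x)$ be the set of data atoms $t$ such that $(x\If\neg t,\delta)\notin S$ for some guard $\delta$ of level $i$ with $\delta\notin\Lambda_i$ or $\delta=\gamma_i$. This set depends on $S$, $\Lambda_i$, and $\gamma_i$, but not on the partition. The clauses (a) of the program show:
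\begin{equation}\label{eq:low}
\mbox{if $x$ is a head of level $i$, then $E_i(x)$ has no on atom of level less than $i$.}
\end{equation}
Moreover, for each $i$ and each $g\ne z_i$ there is a head $x_{i,g}$ of level $i$ with
\begin{equation}\label{eq:own}
D_{i,g}\subseteq E_i(x_{i,g}).
\end{equation}

To prove this, assume that it fails for $i$ and $g$. Define a new state as follows. Replace $z_i$ by $g$. For each head $x$ of level $i$, change $\nu(x)$ so that $p(x)\in D_{i,g}\setminus E_i(x)$. For each $j>i$, replace $\gamma_j$ by $\gamma'_j$. The new program is contained in $S$:
\begin{enumerate}
\item The facts, the clauses of levels less than $i$, and the clauses (a) of level $i$ are unchanged.
\item The clauses (b) of level $i$ are in $S$, because $p(x)\notin E_i(x)$.
\item At a level $j>i$, the candidate clauses are unchanged. Those of the new program have a guard outside $\Lambda_j$ or the guard $\gamma'_j$. All these guards are open.
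\end{enumerate}
The new program has a different stable model, since $D_{i,g}$ is now off. This contradicts the choice of $S$ and proves (\ref{eq:own}).

By (\ref{eq:low}) and (\ref{eq:own}), the level of an on atom $t$ is the largest $i$ such that $t$ lies in one of the sets $E_i(x_{i,g})$. Thus, given $S$ and $\Lambda_1,\dots,\Lambda_m$, the level function $D\to[m]$ is determined by listing, for each $i$, the guard $\gamma_i$, the $k$ off atoms of level $i$, and the $M-1$ atoms $x_{i,g}$. Since $G\le2^M$, $n\le2^k$, and $k\le M$, the number of such lists is at most
\begin{equation}\label{eq:lists}
G^m\,n^{m(k+M)}\le 2^{mM+2mMk}\le4^n .
\end{equation}

\medskip\noindent{\bf Counting.}
For every layout, fix one theory and one state as above. Draw a layout uniformly at random. The partition and the sets $\Lambda_1,\dots,\Lambda_m$ are then independent. Let $S$ be a fixed theory of the semantics.

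If the layout receives $S$ in case (A), then for some $z$, $\nu$, and $j$, the set $\Lambda_j$ equals a set determined by $S$, the partition, $z$, $\nu$, and $j$. This has probability at most
\[\frac{M^m\,k^n\,m}{2^G-1}\le(2k)^n\cdot2n\cdot2^{-3nk}\le2^{-nk}\le m^{-n}.\]

If the layout receives $S$ in case (B), then by (\ref{eq:lists}) its level function is one of at most $4^n$ functions determined by $S$ and $\Lambda_1,\dots,\Lambda_m$. The level function is uniformly distributed over $N!/((Mk)!)^m\ge(m/e)^N$ functions. Furthermore,
\[n-N\le\frac{n}{k+1}+Mk\le\frac{2n}{k},\]
so that $m^{n-N}\le2^{k(n-N)}\le4^n$. The probability of this case is thus at most
\[4^n(e/m)^N\le(16e/m)^n\le(44/m)^n .\]

Altogether, the layout receives $S$ with probability at most $(45/m)^n$. Every layout receives some theory, so there are at least $(m/45)^n$ theories. \eop

\bigskip\noindent\textit{Proof of Corollary \ref{cor:logics}:}

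\medskip\noindent
The size is at most $v^n$ in part 1, and at most $2^\ell$ in part 2. Apply Theorems \ref{thm:unary} and \ref{thm:sharp}. \eop

\bigskip\noindent\textit{Proof of Proposition \ref{prop:product}:}

\medskip\noindent
An interpretation is a triple $(X,H,T)$, where $X$ is as in the proof of Prop.~\ref{prop:upper} and $(H,T)$ is an N$^4$ Herbrand interpretation. There are $(n+2)^n3^n$ triples. A triple satisfies a clause if both $X$ and $(H,T)$ do. Triples are ordered by the product of the two orders. The reading is $T$ if $H=T$, and that of $X$ otherwise.

The minimal models of $P$ are the triples $(X^P,H,T)$ in which $(H,T)$ is a minimal N$^4$ Herbrand model of $P$. There is one, since $(A,A)$ satisfies $P$ and $A$ is finite. Those with $H=T$ yield exactly the stable models, by the result of \cite{Bry02} recalled in Section 2. The others yield the well-founded model. For a stratified program, all these readings coincide. \eop

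\bigskip\noindent\textit{Proof of Theorem \ref{thm:stable}:}

\medskip\noindent{\bf Upper bounds.}
Take the programs of the class as interpretations. Let each satisfy exactly its own clauses and read as its stable model. Order them by inclusion. Every program of the class is then its own least model. There are at most $n(2n+1)^b$ clauses with at most $b$ body literals, and $n4^n$ clauses in all. This gives both upper bounds.

\medskip\noindent{\bf Lower bounds.}
Let $M=\lfloor(n-1)/(b+4)\rfloor\ge2$. Choose distinct atoms $f$ and $a_{j,v},p_v,q_v,q'_v,e_v$, for $j\in[b]$ and $v\in[M]$. Let $B$ consist of all clauses
\begin{align*}
a_{j,v}&\If\neg a_{j,v'}\quad(v\ne v'), & q'_v&\If\neg q_v,\\
e_v&\If\neg p_v, & e_v&\If\neg q'_v,\\
f&\If\neg e_v, & f&\If\neg f .
\end{align*}
Let $U=[M]^{b+1}$. For $u=(u_0,\dots,u_b)\in U$, define the clauses
\[R_u:\ p_{u_0}\If\neg a_{1,u_1},\dots,\neg a_{b,u_b}\qquad\mbox{and}\qquad
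Q_u:\ q_{u_0}\If\neg a_{1,u_1},\dots,\neg a_{b,u_b}.\]
For $J\subset U$ and $u\in U\setminus J$, let
\[P_{J,u}=B\cup\{R_w,Q_w\mid w\in J\}\cup\{R_u\}.\]

The bodies of this $b$-program have no positive literals, so its stable models are its supported models. In a supported model, for each $j$ exactly one atom $a_{j,v_j}$ is false. Every choice of $v_1,\dots,v_b$ determines the values of all atoms other than $f$. The atom $e_v$ is false iff $p_v$ is true and $q_v$ is false, that is, iff $(v,v_1,\dots,v_b)=u$. The atom $f$ must be true, and it is then supported iff some $e_v$ is false. Hence, $P_{J,u}$ has exactly one stable model, and this model determines $u$.

For each proper subset $J$ of $U$, apply Prop.~\ref{prop:witness} to $\{P_{J,u}\mid u\in U\setminus J\}$. The resulting theory $S$ contains exactly one of these programs, say $P_{J,u}$. It follows that
\[\{w\in U\mid R_w\in S\}=J\cup\{u\}.\]
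A given theory can therefore arise from at most $|U|$ sets $J$, and the size is at least $(2^{|U|}-1)/|U|$.

For fixed $b$, $|U|=\Omega(n^{b+1})$. Without a bound on the bodies, take $b=\lfloor(n-9)/2\rfloor$. Then $M\ge2$ and $|U|=2^{\Omega(n)}$. \eop

\end{document}
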